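# The Largest Possible Gain from Adaptive Labeling in Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (`PPI`) estimates a mean human rating by using a few human labels to correct an automatic rater. Stratified `PPI` chooses all the examples to be labeled before it sees any label. We determine how much this commitment can cost. Suppose that the autorater's errors lie in a known symmetric convex set. We prove that a fixed design with $7n$ labels has worst-case error at most $O(\sqrt n)$ times that of every randomized adaptive procedure with $n$ labels. The bound holds for every such set and every pool size, and we construct sets that attain it. If the set constrains only the magnitudes of the errors, the largest gain is $\Theta(n^{1/4})$, and a clipped form of stratified `PPI` achieves this guarantee. These results also determine the largest gain from adaption in randomized numerical integration over finite domains. For that problem, the largest gap previously known to us was $n^{1/4}$ up to logarithms, with no general upper bound.

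## 1 Introduction

Comparing language models takes human judgments, and these are usually the scarce resource in an evaluation. An *autorater*, such as a second model acting as a judge, can score a whole benchmark cheaply. Its average score, however, may be far from the average that people would give.

Prediction-powered inference [1, 2] uses both sources. It scores every example automatically and spends the human labels on estimating the autorater's total error. Fisch et al. [7] observed that this error is rarely spread evenly. Their method, `StratPPI`, divides the examples into strata and gives more labels to the strata where the autorater is expected to be unreliable.

That plan is fixed in advance. An adaptive procedure can inspect early labels, discover where the autorater fails, and redirect its budget. This requires repeated rounds of annotation, so one would like to know how much it can achieve. Comparisons between particular methods do not answer the question, because an adaptive procedure may use its observations in any way.

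We answer it in the minimax sense, for every symmetric convex assumption about the errors. The table gives the worst case in each family of assumptions, relative to an adaptive procedure with $n$ labels.

| Assumption on the errors | Loss in accuracy of a fixed design with $O(n)$ labels | Fixed labels needed for a constant loss |
|---|---|---|
| One quadratic bound | $\Theta(1)$ | $O(n)$ |
| Convex bounds on magnitudes | $\Theta(n^{1/4})$ | $\Theta(n^{3/2})$ |
| Any symmetric convex set | $\Theta(n^{1/2})$ | at least $e^{\Omega(\sqrt n)}$ |

The main technical difficulty is to turn an arbitrary adaptive procedure into a fixed one. We run the procedure on synthetic errors, formed by combining many plausible error vectors with Gaussian coefficients. Since it makes only $n$ queries, it cannot react to most of these vectors. To be accurate, it must nevertheless choose examples from which a single linear rule predicts most of their totals. A leave-one-out argument shows that this rule also works on a new error vector. For the matching lower bound, we construct examples whose labels reveal where the errors are but conceal their sign.

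## 2 Related Work

`PPI` was introduced in [1] and refined in [2]. The allocation used by `StratPPI` [7] goes back to Neyman [18]. Zrnic and Candès [21] give a batch method, which is a fixed design in our terminology, and a sequential method, which is adaptive. Other adaptive schemes learn an allocation from earlier labels [4, 13, 20]. These papers analyze particular procedures, whereas our upper bounds hold against all procedures.

The closest work is in information-based complexity. For deterministic algorithms, Smolyak and Bakhvalov showed that neither adaption nor nonlinearity helps to estimate a linear functional over a symmetric convex set [3]. Whether adaption helps *randomized* algorithms on linear problems was a long-standing question [19]. Heinrich first showed that it does for vector-valued problems [9], and then for the computation of a mean [10]. His gap for means is $n^{1/4}$ up to logarithms, on balls of mixed norms. We show that this exponent is optimal among all sets that constrain only magnitudes, and that the optimal exponent for general sets is $1/2$.

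When arbitrary linear measurements are allowed, gaps of order $\sqrt n$ and $n$, up to logarithms, are known for recovering a vector in the Euclidean and maximum norms [15, 16]. Krieg, Novak and Ullrich [14] prove upper bounds for that measurement model. Their bounds do not address means, since one arbitrary linear measurement would return the mean exactly.

We use several familiar tools. Running an algorithm on the zero input is Bakhvalov's device [3], and Gaussian priors are a standard source of lower bounds [19]. Leave-one-out bounds on leverage scores are common in regression and matrix approximation, for example in [5]. Our main example combines Cauchy sketches [11] with particle resampling [8].

## 3 Preliminaries

The evaluation pool has $N$ examples. Example $i$ has an unknown human score $y_i\in\mathbb R$ and a known autorater score $f_i$. Write $x=y-f$ for the vector of errors. The mean human score is
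$$
\theta^*=\frac1N\sum_{i=1}^N f_i+\frac1N S(x),\qquad S(x)=\sum_{i=1}^N x_i .
$$
The task is therefore to estimate the rectifier $S(x)$, and labeling example $i$ reveals $x_i$. We write $x_Q$ for the restriction of $x$ to a set $Q$. The letters $c$ and $C$ denote positive absolute constants. Proofs are in Appendix A.

### 3.1 A model for the autorater's errors

**Definition 1.** A *model* is a compact convex set $\mathcal F\subset\mathbb R^N$ with $\mathcal F=-\mathcal F$. It is *solid* if $x\in\mathcal F$ and $|x_i'|\le|x_i|$ for all $i$ imply $x'\in\mathcal F$.

Bounds on the mean absolute, mean squared or largest error within subdomains give solid models. General models can also express relations between errors, such as smoothness along the autorater's score, or a small average bias within each subdomain. We write $\|\cdot\|$ for the norm on the span of $\mathcal F$ whose unit ball is $\mathcal F$.

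### 3.2 Fixed and adaptive labeling

An *adaptive procedure* with $n$ labels draws a random seed and queries at most $n$ examples. Each query, and the final estimate $\hat S$, is a measurable function of the seed and the answers so far. A procedure is a *fixed design* if its queries depend on the seed alone. Both kinds may use $\mathcal F$ and all the autorater scores. Define
$$
e^{\rm ad}_n(\mathcal F)=\inf_{\text{adaptive}}\ \sup_{x\in\mathcal F}\ \mathbb E|\hat S-S(x)|,
$$
and define $e^{\rm fix}_n(\mathcal F)$ by taking the infimum over fixed designs. `PPI`, `PPI++` and `StratPPI` are all fixed designs.

A *linear rule* is an estimate $\sum_{i\in Q}\beta_ix_i$ whose set $Q$ and coefficients $\beta_i$ are chosen without seeing any label. With tuning parameters equal to one, the rectifier of `StratPPI` is a random linear rule.

## 4 Fixed designs that compete with adaptive labeling

### 4.1 A bound for every model

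Let $g_1,\dots,g_n$ be independent standard normal variables, and put
$$
G_n(\mathcal F)=\sup_{v_1,\dots,v_n\in\mathcal F}\mathbb E\Big\|\sum_{i=1}^n g_iv_i\Big\| .
$$
The triangle inequality gives $G_n(\mathcal F)\le n$. Our main result is the following.

**Theorem 1.** *For every model $\mathcal F$ and every $n\ge1$,*
$$
e^{\rm fix}_{7n}(\mathcal F)\ \le\ C\,\frac{G_n(\mathcal F)}{\sqrt n}\,e^{\rm ad}_n(\mathcal F)\ \le\ C\sqrt n\;e^{\rm ad}_n(\mathcal F).
$$
*It suffices to take the median of seven independent random linear rules, each with at most $n$ labels.*

*The inequalities remain true if $S$ is any linear map into a Euclidean space. If $S$ maps into an arbitrary finite-dimensional normed space, then*
$$
e^{\rm fix}_{7n}(\mathcal F)\le C\,G_n(\mathcal F)\,e^{\rm ad}_n(\mathcal F)\le Cn\,e^{\rm ad}_n(\mathcal F).
$$

The Euclidean case covers vectors of subgroup means and least-squares coefficients, with no dependence on their dimension. The orders $\sqrt n$ and $n$ are those of the gaps in [15, 16]. In the proof, each linear rule achieves the stated accuracy with probability at least $3/4$. The median of $O(\log(2/\alpha))$ rules therefore gives a finite-sample confidence interval of level $1-\alpha$ with that half-width.

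**Example 1 (quadratic bounds).** Suppose $\mathcal F=\{x:\|T_kx\|_2\le1\text{ for }k\le K\}$ for some matrices $T_k$. The map $g\mapsto\|T_k\sum_ig_iv_i\|_2$ is $\sqrt n$-Lipschitz and has mean at most $\sqrt n$. Gaussian concentration gives $G_n(\mathcal F)\le\sqrt n\,(1+\sqrt{2\ln K})$. Adaptivity thus gains at most a factor $C\sqrt{\ln(2K)}$.

### 4.2 A stratified design for solid models

For solid models the bound improves, and the design takes a familiar form. Partition the pool into strata $\mathcal A_0,\dots,\mathcal A_K$, and label all of $\mathcal A_0$. Then make $m$ independent draws. Draw $t$ picks a stratum $k_t\ge1$ with probabilities $\rho_k$, and a uniform example $i_t$ from that stratum. The *clipped stratified estimate* is
$$
\hat S=\sum_{i\in\mathcal A_0}x_i+\frac1m\sum_{t=1}^m\frac{|\mathcal A_{k_t}|}{\rho_{k_t}}\,\mathrm{clip}(x_{i_t},b_{k_t}),
\tag{1}
$$
where $\mathrm{clip}(\cdot,b)$ is projection onto $[-b,b]$.

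**Theorem 2.** *Let $\mathcal F$ be solid, and suppose that an adaptive procedure with $n$ labels has worst-case mean absolute error at most $\delta$. There are strata, rates and clipping levels, with $|\mathcal A_0|\le8n$ and $K\le1+\log_2N$, such that for every $m\ge1$ the estimate (1) satisfies*
$$
\sup_{x\in\mathcal F}\big(\mathbb E|\hat S-S(x)|^2\big)^{1/2}\le\Big(2+\frac{20\,n^{3/4}}{\sqrt m}\Big)\delta .
$$

The allocation has a simple description. Run the adaptive procedure as if every human label agreed with the autorater, and record how often each example is queried. Outside $\mathcal A_0$, these frequencies, rounded to powers of two, determine the strata, their rates and their clipping levels.

## 5 Separation results

We now show that both bounds for the mean are sharp up to absolute constants.

### 5.1 Solid models

**Proposition 1.** *For all $m\ge n\ge4$ there is a solid model with*
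$$
e^{\rm fix}_m(\mathcal F)\ \ge\ \frac{n^{3/4}}{90\sqrt m}\;e^{\rm ad}_n(\mathcal F)
\qquad\text{and}\qquad e^{\rm fix}_m(\mathcal F)>0 .
$$

This is Heinrich's mixed-norm example [10], in which about $\sqrt n$ subdomains share one error budget. We include a short analysis that has no logarithmic factors and covers every $m$.

### 5.2 General models

**Theorem 3.** *For all $m\ge n\ge1$ there is a model with*
$$
e^{\rm fix}_m(\mathcal F)\ge\frac3{32}
\qquad\text{and}\qquad
e^{\rm ad}_n(\mathcal F)\le\frac{C\log_2(2m/n)}{\sqrt n}.
$$

In this model, the examples that contribute to the mean are the leaves of a binary tree. Other examples report random projections of the errors below each node. An adaptive procedure uses the sizes of these projections to find the relevant leaves. A fixed design usually misses those leaves, and the projections alone do not reveal the sign of the total.

Combining the results gives the exact orders.

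**Corollary 1.** *Let $n\ge4$. Taking suprema over all pool sizes and all models with $e_n^{\rm ad}(\mathcal F)>0$,*
$$
\sup_{\mathcal F}\frac{e^{\rm fix}_{9n}(\mathcal F)}{e^{\rm ad}_n(\mathcal F)}=\Theta(n^{1/2}),
\qquad
\sup_{\mathcal F\text{ solid}}\frac{e^{\rm fix}_{9n}(\mathcal F)}{e^{\rm ad}_n(\mathcal F)}=\Theta(n^{1/4}).
$$

The two families differ even more when we count labels. By Theorem 2 and Proposition 1, order $n^{3/2}$ fixed labels are sufficient, and sometimes necessary, to come within a constant factor of $n$ adaptive labels on a solid model. By Theorem 3, a general model can require $e^{\Omega(\sqrt n)}$ fixed labels.

## 6 Conclusion

Committing to a labeling plan in advance costs at most a factor of order $\sqrt n$ in worst-case error, under any symmetric convex assumption about the autorater. This cost can occur, but only when the assumption involves more than the magnitudes of the errors. For assumptions on magnitudes, the cost is at most of order $n^{1/4}$, and stratification with a clipped rectifier achieves that bound.

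**Limitations.** The results compare worst-case errors over a known model. An adaptive procedure may gain more on particular inputs, or when the model is unknown. Scores are real-valued and models are symmetric, so the constraint that labels be binary is not covered. The design in Theorem 1 comes from a minimax argument with a large constant, and we give no efficient algorithm for finding it. The model in Theorem 3 is built to be extremal and is not meant to describe a real benchmark.

## A Proofs

We start with two standard facts about Gaussian vectors. For a matrix $\Sigma$, write $\Sigma_Q$ for its principal submatrix on $Q$ and $\Sigma_{\cdot Q}$ for its columns in $Q$.

**Lemma A.1.** *Run a deterministic adaptive procedure on $z\sim\mathcal N(0,\Sigma)$. Let $u\in\mathbb R^t$ be its first $t$ answers and $Q=Q(u)$ its first $t$ queries, and suppose that $\Sigma_Q$ is always invertible.*

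*(i) The density of the answers at $u$ is the $\mathcal N(0,\Sigma_{Q(u)})$ density at $u$.*

*(ii) Given $u$, the law of $z$, together with any variables jointly Gaussian with it, is obtained by conditioning on $z_Q=u$ with $Q$ held fixed. In particular, $z$ has the law of $Lu+(z'-Lz'_Q)$, where $L=\Sigma_{\cdot Q}\Sigma_Q^{-1}$ and $z'\sim\mathcal N(0,\Sigma)$.*

*Proof.* Induct on $t$. Given the first $t-1$ answers, the next query is fixed. Its answer therefore has the usual Gaussian conditional density, and observing it adds one linear constraint. Multiplying these conditional densities gives (i). ∎

**Lemma A.2.** *Let $Z$ be a centered Gaussian vector in a finite-dimensional space with norm $|\cdot|$. For every vector $a$ and every event $B$ of probability at least $1/2$,*
$$
\mathbb E[\,|Z-a|\,\mathbf 1_B]\ge\mathbb E|Z|/32 .
$$

*Proof.* Suppose that $\mathbb P(|Z-a|\le t)>1/4$. Let $\sigma$ be the largest standard deviation of a norm-one functional of $Z$. Bounding the density of that functional gives $\sigma\le4t\sqrt{2/\pi}\le3.2t$. The Gaussian Poincaré inequality gives $\operatorname{Var}|Z-a|\le\sigma^2$, so $\mathbb E|Z-a|\le t+2\sigma\le7.4t$. By symmetry, $\mathbb E|Z|\le\mathbb E|Z-a|$.

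Hence, if $\mathbb E|Z|>0$, the event $|Z-a|>\mathbb E|Z|/8$ has probability at least $3/4$. Its intersection with $B$ has probability at least $1/4$. ∎

We also use Khintchine's inequality [12] in the following form. For independent uniform signs $\varepsilon_i$ and any real $a$,
$$
\mathbb E\Big|\sum_i\varepsilon_ib_i-a\Big|\ \ge\ \mathbb E\Big|\sum_i\varepsilon_ib_i\Big|\ \ge\ \Big(\frac12\sum_ib_i^2\Big)^{1/2}.
\tag{2}
$$

### A.1 Proof of Theorem 1

Write $|\cdot|$ for the norm on the target space of $S$. Put $\kappa=2/\sqrt n$ if this norm is Euclidean, and $\kappa=2$ otherwise. For any $k\ge n$ vectors in that space,
$$
\frac1k\sum_{i=1}^k|r_i|\le\kappa\,\mathbb E\Big|\sum_{i=1}^kg_ir_i\Big| .
\tag{3}
$$
Indeed, Jensen's inequality shows that the expectation is at least $\sqrt{2/\pi}\max_i|r_i|$. In the Euclidean case it is at least $\sqrt{2/\pi}\,(\sum_i|r_i|^2)^{1/2}$, by diagonalizing the covariance and using concavity of the square root.

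Let $E$ be the span of $\mathcal F$. If $\dim E\le n$, then some $\dim E$ coordinates determine $x$, and one linear rule is exact. Assume that $\dim E>n$.

Fix $\delta>e_n^{\rm ad}(\mathcal F)$ and an adaptive procedure, with seed $\omega$, whose error on $\mathcal F$ is at most $\delta$. We may assume that on every input in $E$ it queries exactly $n$ coordinates that are linearly independent on $E$. Dependent queries can be computed from earlier answers, and unused queries can be added at the end.

Put $G=G_n(\mathcal F)\ge\sqrt{2/\pi}$ and $\Delta=10^4\kappa G\delta$. Steps 1–5 prove the following claim.

> For every probability measure $\nu$ on $\mathcal F$, some deterministic linear rule $\hat S$ with $n$ labels satisfies $\int|\hat S(v)-S(v)|^{1/3}\,d\nu(v)\le32\Delta^{1/3}$.

**Step 1: a synthetic input.** For $j\ge1$, let $k_j=4^jn$ and $s_j=5^{-j}/(100G)$. Draw a family $V=(v_{j,i})_{j\ge1,\,i\le k_j}$ independently from $\nu$, and set
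$$
z=z_0+\sum_{j\ge1}s_j\sum_{i\le k_j}g_{j,i}v_{j,i}.
$$
The $g_{j,i}$ are independent standard normals. The vector $z_0$ is an independent centered Gaussian, nondegenerate on $E$, with $\mathbb E\|z_0\|\le1/100$. Splitting block $j$ into $4^j$ groups of $n$ terms shows that the series converges and that
$$
\mathbb E[\,\|z\|\mid V]\le\frac1{100}+\sum_{j\ge1}s_j4^jG=\frac1{20}.
\tag{4}
$$
Given $V$, the vector $z$ is Gaussian, with a covariance $\Sigma$ that is nondegenerate on $E$.

Run the procedure on $z$, and let $Q$ and $u$ be its queries and answers. Put $L=\Sigma_{\cdot Q}\Sigma_Q^{-1}$. Our candidate rule is $x\mapsto S(Lx_Q)$, and its residual is
$$
r(x)=S(x-Lx_Q).
$$
Draw one more independent vector $v\sim\nu$, and let $\mathbb P_0$ be the law of $\Xi=(V,v,\omega,u)$. Define
$$
\ell=v_Q^\top\Sigma_Q^{-1}v_Q,\qquad
\mathcal G=\{\mathbb E[\,\|z\|\mid V,\omega,u]\le1/10\}.
$$
By (4), $\mathbb P_0(\mathcal G)\ge1/2$.

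Now fix $j\ge1$. Let $\mathbb P_j$ be the law of $\Xi$ when the procedure is instead run on
$$
z^+=z+s_j\gamma v,
$$
where $\gamma$ is a further independent standard normal. The covariance becomes $\Sigma^+=\Sigma+s_j^2vv^\top$. Define $L^+$ and $r^+$ from $\Sigma^+$ as above. We always use the conditional laws given by Lemma A.1, so all these objects are functions of $\Xi$ and are defined under either law.

Under $\mathbb P_j$, the law of $(\omega,u)$ given $(V,v)$ depends only on $\Sigma^+$. Consequently, permuting the $k_j+1$ vectors $v,v_{j,1},\dots,v_{j,k_j}$ leaves the joint law unchanged. We call these vectors the *enlarged block*.

**Step 2: comparing the two runs.** We have $\Sigma_Q^+\succeq\Sigma_Q$ and $\det\Sigma_Q^+=(1+s_j^2\ell)\det\Sigma_Q$. Lemma A.1(i) therefore gives $d\mathbb P_j/d\mathbb P_0\ge(1+s_j^2\ell)^{-1/2}$. In particular,
$$
\mathbb P_0\le\sqrt2\,\mathbb P_j\quad\text{as measures on }\{s_j^2\ell\le1\}.
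\tag{5}
$$
We also claim that
$$
\mathbb P_0(s_j^2\ell>1)\le\sqrt2\,\mathbb P_j(s_j^2\ell>1).
\tag{6}
$$
Let $\ell_t$ be the value of $\ell$ computed from the first $t$ queries, with $\ell_0=0$. It is nondecreasing in $t$, because $\ell=\sup_{\beta\ne0}(\beta^\top v_Q)^2/(\beta^\top\Sigma_Q\beta)$. The event in (6) is thus the disjoint union of the events
$$
\{s_j^2\ell_{t-1}\le1<s_j^2\ell_t\},\qquad t=1,\dots,n.
$$
The $t$-th event is determined by $V,v,\omega$ and the first $t-1$ answers, since these determine query $t$. On this event, the likelihood ratio of the first $t-1$ answers is at least $1/\sqrt2$. Summing over $t$ proves (6).

**Step 3: the new vector is rarely noticed.** For $w$ in the enlarged block, put $\tau(w)=s_j^2w_Q^\top(\Sigma_Q^+)^{-1}w_Q$. These numbers sum to at most $\operatorname{Tr}((\Sigma^+_Q)^{-1}\Sigma^+_Q)=n$. By permutation invariance,
$$
\mathbb E_j\tau(v)\le\frac n{k_j+1}\le4^{-j}.
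$$
The Sherman–Morrison formula gives $\tau(v)=s_j^2\ell/(1+s_j^2\ell)$. Hence $\mathbb P_j(s_j^2\ell>1)\le2\cdot4^{-j}$.

In the run on $z^+$, the conditional law of $\gamma$ given $\Xi$ is normal, with mean $\hat\gamma_j=s_jv_Q^\top(\Sigma_Q^+)^{-1}u$ and variance $1-\tau(v)$. The law of total variance gives $\mathbb E_j\hat\gamma_j^2=\mathbb E_j\tau(v)\le4^{-j}$.

Let $\mathcal B_j=\{s_j^2\ell\le1,\ |\hat\gamma_j|\le1\}$. By (5), (6) and Markov's inequality,
$$
\mathbb P_0(\mathcal B_j^c)\le3\sqrt2\cdot4^{-j}\le5\cdot4^{-j}.
\tag{7}
$$

**Step 4: accuracy forces a small residual.** Let $\mathcal G^+$ be the event that $\mathbb E[\,\|z^+\|\mid\Xi]\le1/2$, with the conditional expectation taken in the run on $z^+$. We first show that
$$
\mathcal G\cap\mathcal B_j\subset\mathcal G^+ .
\tag{8}
$$
Condition on $\Xi$ and then on $\gamma$. The constraint on $z$ is $z_Q=u-s_j\gamma v_Q$. So, given $\Xi$, the vector $z^+$ has the law of
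$$
\tilde z+\tilde\gamma\,s_j(v-Lv_Q),
$$
where $\tilde z$ has the law of $z$ given $z_Q=u$, and $\tilde\gamma\sim\mathcal N(\hat\gamma_j,1-\tau(v))$. On $\mathcal G\cap\mathcal B_j$ we have $\mathbb E\|\tilde z\|\le1/10$ and $\mathbb E|\tilde\gamma|\le\sqrt2$. Also $\|s_jv\|\le s_j\le1/20$.

To bound $Lv_Q$ when $\ell>0$, hold $\Xi$ fixed and take $z'\sim\mathcal N(0,\Sigma)$. The variable $\xi=v_Q^\top\Sigma_Q^{-1}z'_Q/\sqrt\ell$ is standard normal, and $\mathbb E[z'\mid\xi]=\xi Lv_Q/\sqrt\ell$. Jensen's inequality and (4) give
$$
\|s_jLv_Q\|\le s_j\sqrt\ell\,\frac{\sqrt{\pi/2}}{20}\le0.07\quad\text{on }\mathcal B_j .
$$
If $\ell=0$, then $Lv_Q=0$. Since $0.1+\sqrt2\,(0.05+0.07)<1/2$, this proves (8).

Given $\Xi$, Lemma A.1(ii) shows that $S(z^+)$ is a translate of the centered Gaussian $Z=r^+(z'')$, where $z''\sim\mathcal N(0,\Sigma^+)$. On $\mathcal G^+$, the conditional probability that $z^+\in\mathcal F$ is at least $1/2$. The procedure's output is a function of $\Xi$, and its error on $\mathcal F$ is at most $\delta$. Lemma A.2 therefore gives
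$$
\mathbb E_j\big[\mathbb E[\,|Z|\mid\Xi]\,\mathbf 1_{\mathcal G^+}\big]\le32\delta .
$$
Now $Z$ is the sum of $s_j\sum_wg_wr^+(w)$, over the enlarged block, and an independent centered vector. By Jensen's inequality and (3), the average of $|r^+(w)|$ over the block is at most $(\kappa/s_j)\,\mathbb E[\,|Z|\mid\Xi]$. Both $\mathcal G^+$ and the map $r^+$ depend on the block only through $\Sigma^+$. Permutation invariance then yields
$$
\mathbb E_j\big[|r^+(v)|\,\mathbf 1_{\mathcal G^+}\big]\le32\kappa\delta/s_j .
$$
By Sherman–Morrison again, $L^+v_Q=(Lv_Q+s_j^2\ell\,v)/(1+s_j^2\ell)$, and so $r(v)=(1+s_j^2\ell)\,r^+(v)$. Together with (5) and (8), this gives
$$
\mathbb E_0\big[|r(v)|\,\mathbf 1_{\mathcal G\cap\mathcal B_j}\big]\le64\sqrt2\,\kappa\delta/s_j\le5^j\Delta .
\tag{9}
$$

**Step 5: summing over scales.** The law $\mathbb P_0$, the event $\mathcal G$ and the residual $r$ do not depend on $j$. Let $j^*$ be the first $j$ for which $\mathcal B_j$ occurs. By (7), $j^*$ is almost surely finite and $\mathbb P_0(j^*=j)\le20\cdot4^{-j}$. Hölder's inequality and (9) give
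$$
\mathbb E_0\big[|r(v)|^{1/3}\mathbf 1_{\mathcal G}\big]
\le\sum_{j\ge1}(5^j\Delta)^{1/3}(20\cdot4^{-j})^{2/3}
\le16\Delta^{1/3}.
$$
Under $\mathbb P_0$, the vector $v$ is independent of $(V,\omega,u)$, which determines both $\mathcal G$ and the rule. Since $\mathbb P_0(\mathcal G)\ge1/2$, some realization has $\int|r|^{1/3}d\nu\le32\Delta^{1/3}$. This proves the claim.

**Step 6: one design for all inputs.** Consider the continuous functions $x\mapsto|\hat S(x)-S(x)|^{1/3}$ on $\mathcal F$, as $\hat S$ ranges over deterministic linear rules with $n$ labels. Suppose that their convex hull misses the open convex set $\{h\in C(\mathcal F):\max h<33\Delta^{1/3}\}$. The Hahn–Banach theorem then separates the two sets by a nonzero signed measure. This measure is nonnegative, because the open set is closed under subtracting nonnegative functions. After normalization, it contradicts the claim.

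Hence some finite mixture of linear rules satisfies
$$
\mathbb P\big(|\hat S(x)-S(x)|>t\big)\le33(\Delta/t)^{1/3}\qquad\text{for all }x\in\mathcal F,\ t>0.
$$
Draw seven such rules independently and take the median of their estimates. For vector targets, take the estimate at the center of the smallest ball containing four of the seven, as in [17]. If four estimates are within $t$ of $S(x)$, the result is within $3t$. Its error therefore exceeds $3t$ with probability at most $\binom74\,33^4(\Delta/t)^{4/3}$.

Integrating this tail bounds the mean error by $C\Delta$. Let $\delta$ decrease to $e_n^{\rm ad}(\mathcal F)$. ∎

### A.2 Proof of Theorem 2

Let $\pi_i$ be the probability that the adaptive procedure queries example $i$ on the input $x=0$. Then $\sum_i\pi_i\le n$. Write $\pi(I)=\sum_{i\in I}\pi_i$.

**Step 1: rarely queried sets carry little error.** For every $x\in\mathcal F$,
$$
\pi(I)\le1/2\quad\Longrightarrow\quad\|x_I\|_1\le2\delta .
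\tag{10}
$$
Indeed, the two inputs $\pm|x|\mathbf 1_I$ lie in $\mathcal F$. With probability at least $1/2$, the run on zero avoids $I$, and then both inputs produce the same estimate. Their totals differ by $2\|x_I\|_1$, so their mean errors sum to at least $\|x_I\|_1$.

**Step 2: the error outside a fixed small set is bounded.** Put $\eta=\delta\sqrt{2/n}$. No $x\in\mathcal F$ has $2n$ disjoint sets $I$ that each satisfy $\|x_I\|_1>\eta$. Otherwise, multiply $|x|$ by an independent random sign on each set, and put zeros elsewhere. At least $n$ of the signs are never observed. By (2), the mean error then exceeds $\eta\sqrt{n/2}=\delta$.

Thus a nonnegative $x\in\mathcal F$ has fewer than $2n$ coordinates above $\eta$. Its other coordinates can be grouped greedily into fewer than $2n$ sets with mass in $(\eta,2\eta]$, and one remainder with mass at most $\eta$. Their sum is therefore at most $4n\eta$. With $\mathcal H=\{h\in[0,1]^N:\sum_ih_i\le2n\}$, we obtain
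$$
\max_{x\in\mathcal F,\ x\ge0}\ \min_{h\in\mathcal H}\ \sum_i(1-h_i)x_i\le4n\eta .
$$
Both sets are compact and convex. By the minimax theorem, a single $h$ works for every $x$.

Let $\mathcal A_0=\{i:h_i>1/2\text{ or }\pi_i>1/4\}$, and let $R$ be its complement. Then $|\mathcal A_0|\le8n$, and
$$
\|x_R\|_1\le8n\eta\le12\sqrt n\,\delta\qquad\text{for all }x\in\mathcal F.
\tag{11}
$$

**Step 3: the design.** If $R$ is empty, labeling $\mathcal A_0$ gives the exact answer. Otherwise, for $i\in R$, let $\pi_i'$ be the smallest power of two that is at least $\max(\pi_i,1/N)$. Then $\sum_{i\in R}\pi'_i\le4n$.

Let the strata be the level sets of $\pi'$, of which there are at most $1+\log_2N$. Draw example $i$ with probability $p_i\propto\pi_i'$, so that $p_i\ge\pi_i'/(4n)$. Clip its error at $8\delta\pi_i'$, and call the clipped value $\bar x_i$.

Let $I=\{i\in R:|x_i|>8\delta\pi_i\}$. If $\pi(I)>1/4$, then some $I'\subset I$ has $\pi(I')\in(1/4,1/2]$. This gives $\|x_{I'}\|_1>2\delta$, contrary to (10). So $\pi(I)\le1/4$, and by (10) the bias of (1) is at most $\|x_I\|_1\le2\delta$.

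By (11), the variance is at most
$$
\frac1m\sum_{i\in R}\frac{\bar x_i^2}{p_i}\le\frac{4n}m\cdot8\delta\,\|x_R\|_1\le\frac{384\,n^{3/2}\delta^2}m .
$$
Adding the bias and the standard deviation proves the theorem. ∎

### A.3 Proof of Proposition 1

Take $K=\lfloor\sqrt n/2\rfloor\ge\sqrt n/4$ subdomains, each with $M=\lceil4m/K\rceil\le20m/\sqrt n$ examples. Let $a_k(x)$ be the largest absolute error in subdomain $k$, and put $\mathcal F=\{x:\sum_ka_k(x)\le1\}$.

*Fixed designs.* Choose a subdomain uniformly, fill it with independent signs, and put zeros elsewhere. Any set of $m$ examples contains at most $M/2$ examples from at least half of the subdomains. By (2), $e_m^{\rm fix}(\mathcal F)\ge\sqrt M/4$.

*An adaptive procedure.* Draw $K$ examples with replacement from each subdomain. Let $b_k\le a_k$ be the largest absolute error seen in subdomain $k$. Then draw $n_k=K+\lceil nb_k/4\rceil$ fresh examples from it, and output $M$ times the sum of the fresh sample means. This uses at most $2K^2+n/4+K\le n$ labels.

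Let $q_k$ be the fraction of subdomain $k$ on which $|x_i|>b_k$. Exchangeability gives $\mathbb Eq_k\le1/(K+1)$. The estimate is unbiased given the first round, and its mean squared error is at most
$$
M^2\,\mathbb E\sum_k\frac{b_k^2+a_k^2q_k}{n_k}\le M^2\Big(\frac4n+\frac1{K^2}\Big)\le\frac{20M^2}n .
$$
Hence $e_n^{\rm ad}(\mathcal F)\le5M/\sqrt n$. The ratio of the two bounds is $\sqrt n/(20\sqrt M)\ge n^{3/4}/(90\sqrt m)$. ∎

### A.4 Proof of Theorem 3

**The model.** Take a complete binary tree with $B$ leaves, where $4m\le B<8m$. Let $M$ be a large integer and $J=M^2$. Fix vectors $c_1,\dots,c_J\in\mathbb R^{B\times M}$, to be chosen below.

For $a\in\mathbb R^{B\times M}$ and a node $u$, let $a^u$ be $a$ with the rows of all leaves not below $u$ set to zero. Put
$$
W_u=\|a^u\|_1,\qquad S_u=\sum_{j,i}a^u_{j,i}.
$$
The pool has one *leaf example* for each leaf $j$, with error $S_j$. It also has two *sketch examples* for each node $u$ and each $l\le J$, with errors $\pm\langle c_l,a^u\rangle$.

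Let $\mathcal F$ be the set of error vectors obtained in this way from $\|a\|_1\le1$. It is a linear image of a ball, so it is a model. The sketch examples cancel in pairs, so $S(x)=\sum_{j,i}a_{j,i}\in[-1,1]$.

**Choosing the sketches.** For a probability measure $\mu$ on $\mathbb R^m$, let $\Psi(\mu)$ be the law of $\frac1m\sum_{r=1}^m\beta_r\zeta_r$. Here $\zeta_r\sim\mu$ and $\beta_r\sim\mathrm{Unif}[1/2,1]$ are all independent. For a leaf $j$ and a set $\Lambda\subset[J]$ of size $m$, let $\mu_{j,\Lambda}$ be the empirical law of the $M$ vectors $(c_{l,j,i})_{l\in\Lambda}$, $i\le M$.

Put $\epsilon=n^{-2}$. We require two properties.

* **(P1)** For every $a\ne0$ and $t\ge0$, the fraction of indices $l$ with $|\langle c_l,a\rangle|\le t\|a\|_1$ is within $\epsilon$ of $\frac2\pi\arctan t$.
* **(P2)** For every $j$ and $\Lambda$, the law $\Psi(\mu_{j,\Lambda})$ is within total variation distance $1/2$ of its reflection through the origin.

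Draw all entries of the $c_l$ independently from the standard Cauchy law. We show that both properties hold with probability tending to one as $M\to\infty$.

For (P1), each $\langle c_l,a\rangle/\|a\|_1$ is standard Cauchy. Slabs in $\mathbb R^{BM}$ have VC dimension $O(BM)$. By the VC inequality [6], the expected largest deviation over all slabs is $O(\sqrt{BM/J})$, which tends to zero.

For (P2), let $\mu_*$ be the product Cauchy law on $\mathbb R^m$. If a sequence of laws $\mu$ converges weakly to $\mu_*$, then $\Psi(\mu)\to\Psi(\mu_*)$ in total variation. To see this, use Skorokhod's representation to make the matrices $(\zeta_1,\dots,\zeta_m)$ converge almost surely. The limit is almost surely invertible. Given the matrices, the laws are therefore eventually uniform on parallelepipeds that converge to a nondegenerate one. These laws converge in total variation, and bounded convergence completes the argument.

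Hence $\Psi(\mu)$ is within $1/4$ of the symmetric law $\Psi(\mu_*)$ throughout some weak neighborhood of $\mu_*$. We may take this neighborhood to be defined by finitely many bounded continuous functions. By Hoeffding's inequality, each $\mu_{j,\Lambda}$ lies outside it with probability exponentially small in $M$. There are at most $BM^{2m}$ pairs $(j,\Lambda)$, so (P2) follows from a union bound.

Fix $M$ and vectors $c_l$ with both properties.

**Fixed designs.** Choose a uniform leaf $j$, a uniform sign $\sigma$, uniform indices $i_1,\dots,i_m\in[M]$, and weights $\beta_1,\dots,\beta_m$ as above, all independently. Put
$$
a=\frac\sigma m\sum_{r=1}^m\beta_r\mathbf 1_{\{(j,i_r)\}} .
$$
Then $\|a\|_1\le1$ and $\sigma S(x)\ge1/2$.

Fix the seed of a fixed design with $m$ labels. Let $\Lambda$ be a set of size $m$ that contains every sketch index it uses. With probability at least $3/4$, the design misses the leaf example of $j$. Given such a $j$, its observations are a function of $(\langle c_l,a\rangle)_{l\in\Lambda}$. This vector has law $\Psi(\mu_{j,\Lambda})$ or its reflection, according to $\sigma$.

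By (P2), $\sigma\hat S\le0$ with conditional probability at least $1/4$. The mean error is therefore at least $\frac34\cdot\frac14\cdot\frac12=\frac3{32}$.

**Estimating the mass below a node.** To estimate $W_u$, query three sketch examples of $u$ with independent uniform indices. Let $\hat W_u$ be the median of their absolute values.

Suppose that $W_u>0$. Represent one absolute value $Y$ by applying its quantile function to a uniform variable $U$. We have $p\le\tan(\pi p/2)\le1/(1-p)$ for $p\in[0,1)$. So (P1) gives
$$
\frac U2\le\frac Y{W_u}\le\frac2{1-U}\qquad\text{whenever }U\in[2\epsilon,1-2\epsilon].
$$
For the analysis, replace $Y$ by $W_u$ when $U$ is outside this range. The displayed bounds then always hold. Over at most $n$ queries, this changes the run with probability at most $4\epsilon n=4/n$. We will clip the final estimate to $[-1,1]$, so the mean error changes by at most $8/n$.

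The median $\bar U$ of three uniforms satisfies $\mathbb E[1/\bar U]=\mathbb E[1/(1-\bar U)]=3$. In the modified run, therefore,
$$
\mathbb E\hat W_u\le6W_u,\qquad\mathbb E[1/\hat W_u]\le6/W_u .
\tag{12}
$$
If $W_u=0$, then $\hat W_u=0$ and $S_u=0$.

**The adaptive procedure.** Put $b=\log_2(2m/n)\ge1$. If $\sqrt n\le451b$, the estimate zero already gives the required bound. Otherwise, let $s$ be the largest power of two not exceeding $n/(128b)$, and put $D=\log_2(B/(2s))$. Then
$$
1\le D\le b+\log_2(512b)\le11b,\qquad s\ge\frac n{256b}\ge36D .
$$
The procedure keeps a list of $2s$ nodes $u_i$ with weights $\lambda_i$. It starts with all $2s$ nodes at depth $\log_2(2s)$, each with weight one, and repeats the following steps $D$ times.

1. Compute an independent estimate $\hat W_i$ of $W_{u_i}$ for each entry. If all are zero, stop and output zero.
2. Draw $s$ entries independently with probabilities $p_i\propto\lambda_i\hat W_i$. Give each drawn copy of entry $i$ the weight $\lambda_i/(sp_i)$.
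3. Replace each drawn node by its two children, both with that weight.

The list now consists of leaves. Query their leaf examples and output $\sum_i\lambda_iS_{u_i}$, clipped to $[-1,1]$. The number of labels is at most $6sD+2s\le8sD\le n$.

To bound the error, track $T=\sum_i\lambda_iW_{u_i}$ and $\Theta=\sum_i\lambda_iS_{u_i}$ in the modified run. Initially $T\le1$ and $\Theta=S(x)$. Step 3 changes neither quantity, and steps 1 and 2 preserve their conditional means. An early stop occurs only when both are zero.

We have $|S_u|\le W_u$. By independence and (12), the conditional variance that one round adds to either quantity is at most
$$
\frac1s\,\mathbb E\sum_{i:\,W_{u_i}>0}\frac{\lambda_iW_{u_i}^2}{\hat W_i}\sum_{i'}\lambda_{i'}\hat W_{i'}\ \le\ \frac{36\,T^2}s .
$$
After $d$ rounds, $\mathbb ET^2\le(1+36/s)^d$. Summing the variances of the martingale increments of $\Theta$ gives
$$
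\mathbb E(\Theta-S(x))^2\le\Big(1+\frac{36}s\Big)^D-1\le\frac{72D}s\le\frac{(451b)^2}n .
$$
Clipping cannot increase the error. Hence $e_n^{\rm ad}(\mathcal F)\le451b/\sqrt n+8/n$. ∎
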